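\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Monotonicity of Spectral Traces of Covariance Submatrices\\ and Typically Real Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khina, Yeredor and Zamir proved that the normalized trace--inverse $\frac1n\tr C_n^{-1}$ of the covariance submatrices of a stationary process is non-decreasing in $n$. We determine all continuous functions that can replace the inverse. For an open interval $J\subseteq(0,\infty)$, the sequence $\frac1n\tr f(C_n)$ is non-decreasing for every stationary process whose covariance eigenvalues lie in $J$ if and only if $f$ is holomorphic in the disc with diameter $J$ (a half-plane if $J$ is unbounded) and $\Im f'\ge0$ in the upper half of that disc. The condition is sufficient for vector processes, and is necessary already for scalar moving averages. In particular, $\frac1n\tr C_n^p$ is monotone for all stationary processes with nonsingular covariances exactly when $-1\le p\le3$. We also bound the increments of the normalized trace--inverse from both sides, with constants that are optimal given the range of the eigenvalues, and give a sliding-window version for non-stationary processes.
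\end{abstract}

\begin{IEEEkeywords}
Toeplitz matrices, trace--inverse, minimum mean square error, typically real functions, Loewner's theorem.
\end{IEEEkeywords}

\section{Introduction}
\label{s:intro}

Let $C_n$ be the covariance matrix of $n$ consecutive samples of a stationary process. The per-sample entropy of a Gaussian process does not increase with $n$, and hence neither does $\frac1n\log\det C_n$ \cite[Ch.~17]{CT}. Khina, Yeredor and Zamir \cite[Th.~1]{KYZ} found a companion to this fact for the trace--inverse (Tin). For a scalar process with $C_{n+1}$ nonsingular,
\begin{align}
\label{eq:KYZ}
 \frac1n\tr C_n^{-1}\le\frac1{n+1}\tr C_{n+1}^{-1},
\end{align}
with equality if and only if (iff) the $n+1$ samples are uncorrelated. Both results state that
\begin{align}
\label{eq:Mn}
 M_n(f)\triangleq\frac1n\tr f(C_n)
\end{align}
is non-decreasing, for $f(x)=-\log x$ and for $f(x)=1/x$. It is natural to ask which functions have this property.

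Two sufficient conditions follow from earlier work. The first is that $f'$ be operator monotone. Then $\tr f(\cdot)$ is supermodular on principal submatrices, as shown by Audenaert, Hiai and Petz \cite{AHP} and by Friedland and Gaubert \cite{FG}. Thus $nM_n(f)$ is convex in $n\ge0$, and $M_n(f)$ is non-decreasing. The second, weaker, condition is that $f$ be operator convex on $(0,\infty)$. Indeed, adding white noise to the process extends \eqref{eq:KYZ} to $f(x)=1/(x+t)$, $t>0$, and these functions generate the operator convex ones, up to affine terms and limits (see \cite[Ch.~V]{Bhatia} for Loewner's theory). Among the powers $x^p/(p(p-1))$, this covers $-1\le p\le2$. We regard the operator convex case as known, and are not aware of a result that goes beyond it for general covariances.

In this work we give a condition that is both necessary and sufficient, on every interval $J$ of eigenvalues: the derivative $f'$ must be \emph{typically real} in the disc with diameter $J$. This means that it is holomorphic there and preserves the sign of the imaginary part, in the weak sense. Loewner's theorem characterizes operator monotone functions by the same requirement in the whole upper half-plane. For $J=(0,\infty)$ the resulting class is strictly larger than the operator convex class. It contains $x^p$ for $2<p\le3$, and also $-\arctan(\gamma x)$, from which \eqref{eq:KYZ} is recovered as $\gamma\to\infty$. It contains no power $x^p$ with $p<-1$, so the Tin is the last monotone negative power.

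The first proof in \cite{KYZ} splits the Tin into terms indexed by single samples, each of which grows when more samples are observed. We keep that strategy, but use a different splitting. A window is cut into a past and a future, and the trace is written as the sum of two terms, each defined by a fixed-point equation for the error of estimating one part from the other. For the converse we perturb a two-level spectrum, using the explicit spectral theory of Toeplitz operators due to Rosenblum \cite{Rosenblum}.

The results are stated in Sec.~\ref{s:main}. Sufficiency is proved in Sec.~\ref{s:suff} and necessity in Sec.~\ref{s:nec}. Sec.~\ref{s:incr} treats increments, equality and powers. Non-stationary processes are considered in Sec.~\ref{s:nonstat}, and Sec.~\ref{s:disc} contains closing remarks. Two calculations are deferred to the appendices.

\subsection{Notation}

Processes have zero mean and take values in $\reals^d$; the scalar case is $d=1$. For a wide-sense stationary (WSS) process $\{X_k\}$, put $c_\ell\triangleq\mathbb E\{X_{k+\ell}X_k^T\}$. Then $C_n=[c_{i-j}]$ is an $nd\times nd$ block Toeplitz matrix. A scalar moving-average (MA) process always has finite order, so its spectral density is a trigonometric polynomial.

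We write $[N]\triangleq\{1,\ldots,N\}$ and $\ii\triangleq\sqrt{-1}$. The submatrix of $B$ with rows in $L$ and columns in $R$ is $B_{L,R}$, and $B_L\triangleq B_{L,L}$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the positive semidefinite (PSD) order. Empty sums equal zero.

Throughout, $J=(a,b)$ with $0\le a<b\le\infty$. We denote by $\D_J$ the open disc with diameter $J$ if $b<\infty$, and the half-plane $\Re z>a$ if $b=\infty$. Finally,
\begin{align}
 \Delta_n(f)\triangleq n(n+1)\big(M_{n+1}(f)-M_n(f)\big),\qquad
 V_n\triangleq\sum_{\ell=1}^n\ell\,\|c_\ell\|_F^2 .
\end{align}

\section{Spectral Traces for Stationary Processes}
\label{s:main}

\begin{defn}[The class $\cT(J)$]
A function $f:J\to\reals$ belongs to $\cT(J)$ if it extends holomorphically to $\D_J$ and the extension satisfies $\Im f'(z)\ge0$ whenever $\Im z>0$.
\end{defn}

The following is our main result.

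\begin{thm}[Characterization of monotone traces]
\label{thm:main}
For a continuous $f:J\to\reals$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f\in\cT(J)$.
\item[(b)] $M_n(f)\le M_{n+1}(f)$ for all $n,d\ge1$ and every $\reals^d$-valued WSS process for which the eigenvalues of $C_{n+1}$ lie in $J$.
\item[(c)] $M_n(f)\le M_{n+1}(f)$ for all $n\ge1$ and every scalar MA process whose spectral density takes values in $J$.
\end{enumerate}
If $f\in\cT(J)$ is not affine, then equality holds in (b) iff $c_1=\cdots=c_n=0$.
\end{thm}

For $f(x)=1/x$ we have $\Im f'(z)=2\Re z\,\Im z/|z|^4$, so $f\in\cT((0,\infty))$. Thus Th.~\ref{thm:main} contains \eqref{eq:KYZ} and its equality condition.

\begin{remark}
The map $z\mapsto z^2$ sends the first quadrant onto the upper half-plane. By Loewner's theorem, $f\in\cT((0,\infty))$ iff $f'(x)=g(x^2)$ for some $g$ that is operator monotone on $(0,\infty)$. The choice $g(x)=-\gamma/(1+\gamma^2x)$ shows that $\frac1n\tr\arctan(\gamma C_n)$ is non-increasing for every $\gamma>0$. This refines \eqref{eq:KYZ}, since $\gamma(\frac\pi2-\arctan\gamma x)\to1/x$ as $\gamma\to\infty$.
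\end{remark}

The characterization also determines the size of the increments. For a holomorphic $f$ that is real on the real axis, let
\begin{align}
 \rho_f(z)\triangleq\frac{\Im f'(z)}{\Im z}=\frac{f'(z)-f'(\bar z)}{z-\bar z},
\end{align}
extended continuously by $\rho_f(x)=f''(x)$ for real $x$.

\begin{thm}[Optimal increment bounds]
\label{thm:incr}
Let $0\le\alpha<\beta<\infty$, and let $\Gamma$ be the circle with diameter $[\alpha,\beta]$. Let $f$ be holomorphic in a neighborhood of the closed disc bounded by $\Gamma$, and real on $[\alpha,\beta]$. For every $\reals^d$-valued WSS process such that the eigenvalues of $C_{n+1}$ lie in $[\alpha,\beta]$,
\begin{align}
\label{eq:incr}
 V_n\min_\Gamma\rho_f\le\Delta_n(f)\le V_n\max_\Gamma\rho_f .
\end{align}
Neither constant can be improved uniformly over $n$ and over such processes, even among scalar MA processes.
\end{thm}

\begin{corol}[Tin increments]
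\label{col:tin}
If the eigenvalues of $C_{n+1}$ lie in $[\alpha,\beta]$, where $0<\alpha<\beta<\infty$, then
\begin{align}
 \frac{2V_n}{n(n+1)\beta^3}\le\frac{\tr C_{n+1}^{-1}}{n+1}-\frac{\tr C_n^{-1}}{n}\le\frac{2V_n}{n(n+1)\alpha^3}.
\end{align}
Both constants are optimal in the sense of Th.~\ref{thm:incr}.
\end{corol}

\begin{corol}[Powers]
\label{col:powers}
Let $p\in\reals\setminus\{0,1\}$ and $f_p(x)\triangleq x^p/(p(p-1))$. The sequence $M_n(f_p)$ is non-decreasing for every WSS process with nonsingular covariance matrices iff $-1\le p\le3$. For $p\notin[-1,3]$ and $b<\infty$, it is non-decreasing for every WSS process whose covariance eigenvalues lie in $(a,b)$ iff
\begin{align}
\label{eq:cond}
 \frac{b-a}{b+a}\le\sin\frac{\pi}{|p-1|}.
\end{align}
Both statements remain true if only scalar processes are considered.
\end{corol}

For example, $\frac1n\tr C_n^{-2}$ and $\frac1n\tr C_n^4$ are guaranteed to be non-decreasing exactly when $b\le(7+4\sqrt3)a$. They cannot be non-increasing in general, by strict convexity at $n=1$, and the same holds for every $M_n(f_p)$.

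\section{Proof of Sufficiency in Th.~\ref{thm:main} via MMSE Estimation}
\label{s:suff}

In this section we prove (a)$\Rightarrow$(b). We first reduce the claim to a one-parameter family of functions, using a classical representation. For $\tau\in[-1,1]$ and $|z|<1$, let
\begin{align}
 k_\tau(z)\triangleq\int_0^z\frac{t\,dt}{1-2\tau t+t^2}.
\end{align}

\begin{lem}[Robertson \cite{Robertson}]
\label{lem:rob}
A function $f$ is holomorphic in the unit disc, is real on $(-1,1)$, and satisfies $\Im f'\ge0$ in the upper half-disc iff
\begin{align}
\label{eq:rob}
 f(z)=A_0+A_1z+\int_{[-1,1]}k_\tau(z)\,d\mu(\tau)
\end{align}
for some $A_0,A_1\in\reals$ and a finite positive measure $\mu$.
\end{lem}

Fix $\tau\in(-1,1)$, and put $\eta\triangleq\sqrt{1-\tau^2}$. The substitution $z=\tau+\eta x$ maps
\begin{align}
 K\triangleq\Big(\frac{-1-\tau}{\eta},\frac{1-\tau}{\eta}\Big)
\end{align}
onto $(-1,1)$. By differentiation, $k_\tau(\tau+\eta x)$ differs by a constant from
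\begin{align}
 \varphi(x)\triangleq\frac12\log(1+x^2)+\frac\tau\eta\arctan x .
\end{align}
The endpoints of $K$ have product $-1$. Hence $0\in K$ and
\begin{align}
\label{eq:K}
 1+xy>0\qquad\text{for all }x,y\in K.
\end{align}
We also need $h(x)\triangleq\varphi(x)-\frac12\log|x|$. Its derivative is
\begin{align}
\label{eq:h}
 h'(x)=\frac{x^2+2(\tau/\eta)x-1}{2x(1+x^2)} .
\end{align}
The numerator vanishes at the endpoints of $K$ and is negative on $K$. Therefore $h(x)$ increases as $x\in K$ moves toward $0$ from either side.

Let $B$ be a real symmetric matrix with eigenvalues in $K$. Let $L,R$ be disjoint sets of indices with $B_L$ invertible. For $x\in K$, the matrix $I+xB_R$ is positive definite by \eqref{eq:K}, so we may define
\begin{align}
\label{eq:E}
 E_{L|R}(x)\triangleq B_L-xB_{L,R}(I+xB_R)^{-1}B_{R,L}.
\end{align}
If $B$ is a covariance matrix and $x>0$, this is the error covariance of the linear minimum mean square error (MMSE) estimate of the samples in $L$ from those in $R$, observed in white noise of variance $1/x$.

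Let $e_j(x)$ be the $j$th largest eigenvalue of $E_{L|R}(x)$. Since
\begin{align}
 E_{L|R}'(x)=-B_{L,R}(I+xB_R)^{-2}B_{R,L}\preceq0,
\end{align}
the continuous function $e_j(x)-x$ is strictly decreasing on $K$. The number $e_j(0)$ is an eigenvalue of $B_L$, so it lies in $K\setminus\{0\}$. Evaluating at $x=0$ and at $x=e_j(0)$ shows that the equation $e_j(x)=x$ has a unique solution $r_j=r_j(L|R)$ in $K$, and that
\begin{align}
\label{eq:sign}
 0<r_j/e_j(0)\le1 .
\end{align}

\begin{defn}[One-sided share]
The share of $L$ given $R$ is
\begin{align}
 \Phi(L|R)\triangleq\sum_{j=1}^{|L|}h\big(r_j(L|R)\big)+\frac12\log|\det B_L| ,\qquad \Phi(\emptyset|R)\triangleq0 .
\end{align}
\end{defn}

Note that $\Phi(L|\emptyset)=\tr\varphi(B_L)$. The next two lemmas are the core of the proof.

\begin{lem}[Share monotonicity]
\label{lem:mono}
If $R\subseteq R'$ and $R'$ is disjoint from $L$, then $\Phi(L|R)\le\Phi(L|R')$.
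\end{lem}

\begin{IEEEproof}
For every vector $v$ and $x\in K$,
\begin{align}
 v^TB_{L,R}(I+xB_R)^{-1}B_{R,L}v=\max_{w\in\reals^R}\big\{2w^TB_{R,L}v-w^T(I+xB_R)w\big\}.
\end{align}
The maximum cannot decrease when $R$ is enlarged. Thus $E_{L|R'}(x)\preceq E_{L|R}(x)$ for $x>0$, and the reverse holds for $x<0$. Apply this at $x=r_j(L|R)$. Together with \eqref{eq:sign}, it shows that $r_j(L|R')$ lies between $0$ and $r_j(L|R)$. The claim now follows from \eqref{eq:h}.
\end{IEEEproof}

\begin{lem}[Trace splitting]
\label{lem:split}
If $B_L$ and $B_R$ are invertible, then
\begin{align}
 \tr\varphi(B_{L\cup R})=\Phi(L|R)+\Phi(R|L).
\end{align}
\end{lem}

\begin{IEEEproof}
We may assume that $l\triangleq|L|$ and $m\triangleq|R|$ are positive. Write $r_j=r_j(L|R)$ and $\tilde r_k=r_k(R|L)$, and consider
\begin{align}
 P(x)\triangleq\det\begin{bmatrix}B_L-xI&B_{L,R}\\ xB_{R,L}&I+xB_R\end{bmatrix}.
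\end{align}
This polynomial has degree $l+m$, leading coefficient $(-1)^l\det B_R$, and constant term $\det B_L$. Taking the two Schur complements gives, for $x\in K$ and $y\in K\setminus\{0\}$,
\begin{align}
 P(x)&=\det(I+xB_R)\det\big(E_{L|R}(x)-xI\big),\\
 P(-1/y)&=(-1)^my^{-l-m}\det(I+yB_L)\det\big(E_{R|L}(y)-yI\big).
\end{align}
If a value $r$ occurs $q$ times among the $r_j$, then $E_{L|R}(r)-rI$ has a $q$-dimensional kernel, so $P$ vanishes to order at least $q$ at $r$. The same applies to the points $-1/\tilde r_k$. By \eqref{eq:K}, none of these points equals an $r_j$. We have therefore found all the zeros of $P$, and
\begin{align}
\label{eq:P}
 P(x)=\kappa\prod_j(r_j-x)\prod_k(1+x\tilde r_k),\qquad
 \kappa=\frac{\det B_L}{\prod_jr_j}=\frac{\det B_R}{\prod_k\tilde r_k}.
\end{align}
The two expressions for $\kappa$ come from the constant and the leading coefficients. By \eqref{eq:sign}, $\kappa>0$.

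Now set $x=\ii$. Since $P(\ii)=\ii^m\det(B_{L\cup R}-\ii I)$, equation \eqref{eq:P} becomes
\begin{align}
\label{eq:det}
 \det(I+\ii B_{L\cup R})=\kappa\prod_j(1+\ii r_j)\prod_k(1+\ii\tilde r_k).
\end{align}
Comparing arguments yields
\begin{align}
\label{eq:arg}
 \tr\arctan B_{L\cup R}=\sum_j\arctan r_j+\sum_k\arctan\tilde r_k
\end{align}
modulo $2\pi$. To see that \eqref{eq:arg} is exact, multiply the off-diagonal blocks by $t\in[0,1]$. The resulting matrix is a convex combination of $B_{L\cup R}$ and $B_L\oplus B_R$, so its eigenvalues stay in $K$. The roots are continuous in $t$, being zeros of strictly decreasing functions that are jointly continuous in $(x,t)$. The difference between the two sides of \eqref{eq:arg} is thus a continuous $2\pi\ints$-valued function of $t$, and it vanishes at $t=0$.

Adding $\tau/\eta$ times \eqref{eq:arg} to the logarithm of the modulus of \eqref{eq:det}, we obtain
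\begin{align}
 \tr\varphi(B_{L\cup R})=\Big(\sum_j\varphi(r_j)+\frac12\log\kappa\Big)+\Big(\sum_k\varphi(\tilde r_k)+\frac12\log\kappa\Big).
\end{align}
By the two expressions for $\kappa$ in \eqref{eq:P}, the brackets equal $\Phi(L|R)$ and $\Phi(R|L)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (a)$\Rightarrow$(b) in Th.~\ref{thm:main}]
Choose a bounded open subinterval of $J$ that contains the eigenvalues of $C_{n+1}$, and map it onto $(-1,1)$ by an increasing affine map. This turns $C_{n+1}$ into a symmetric block Toeplitz matrix $\tilde C$ with eigenvalues in $(-1,1)$, and turns $f$ into a function of the form \eqref{eq:rob}. Affine functions give equality in (b), so it suffices to treat $f=k_\tau$. Since $k_\tau(x)$ is continuous in $\tau\in[-1,1]$ for $|x|<1$, we may assume that $|\tau|<1$ and that $\tau$ is not an eigenvalue of any principal submatrix of $\tilde C$.

Put $B=(\tilde C-\tau I)/\eta$. Its eigenvalues lie in $K$, and its principal submatrices are invertible. Let $F_q$ be the value of $\tr\varphi$ on the submatrix of $B$ given by $q$ consecutive samples. We must show that $nF_{n+1}\ge(n+1)F_n$.

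For $l+m\le n+1$, let $L$ consist of the coordinates of $l$ consecutive samples, and $R$ of those of the following $m$ samples. Set $\Phi^-_{l,m}\triangleq\Phi(L|R)$ and $\Phi^+_{l,m}\triangleq\Phi(R|L)$. By stationarity, these do not depend on the position of the window. Then
\begin{subequations}
\label{eq:chain}
\begin{align}
 nF_{n+1}&=\sum_{l=1}^n\big(\Phi^-_{l,n+1-l}+\Phi^+_{l,n+1-l}\big)\label{eq:c1}\\
 &\ge\sum_{l=1}^n\big(\Phi^-_{l,n-l}+\Phi^+_{l-1,n+1-l}\big)\label{eq:c2}\\
 &=\sum_{l=0}^n\big(\Phi^-_{l,n-l}+\Phi^+_{l,n-l}\big)\label{eq:c3}\\
 &=(n+1)F_n .\label{eq:c4}
\end{align}
\end{subequations}
Here \eqref{eq:c1} and \eqref{eq:c4} follow from Lem.~\ref{lem:split}. Inequality \eqref{eq:c2} is Lem.~\ref{lem:mono}, with the last sample removed in $\Phi^-$ and the first sample removed in $\Phi^+$. Finally, \eqref{eq:c3} uses $\Phi^-_{0,n}=\Phi^+_{n,0}=0$.
\end{IEEEproof}

\section{Proof of Necessity in Th.~\ref{thm:main} via Two-Level Spectra}
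\label{s:nec}

The implication (b)$\Rightarrow$(c) is immediate, because the eigenvalues of $C_n$ lie between the extreme values of the spectral density. In this section we prove (c)$\Rightarrow$(a). We perturb a two-level spectrum at lags close to $n$, and obtain a positive definite kernel that forces the representation \eqref{eq:rob}.

For a bounded, real, even function $s$ on $[-\pi,\pi]$, let $T_n(s)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Say that $f$ has \emph{property} $(\mathrm P_\delta)$ if $\frac1n\tr f(T_n(s))$ is non-decreasing in $n$ for every such $s$ with $\|s\|_\infty\le1+\delta$. Let $s_0(\omega)\triangleq\sign\cos\omega$, and let $T$ be its Toeplitz operator on $\ell^2(\{0,1,\ldots\})$.

Let $f$ be smooth, and write $f'[x,y]\triangleq(f'(x)-f'(y))/(x-y)$, with $f'[x,x]\triangleq f''(x)$. For a symmetric $A$ with $\|A\|\le1$, and Hilbert--Schmidt matrices $H,\tilde H$ viewed as vectors in the tensor square of the underlying space, define
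\begin{align}
 \cH_f(A;H,\tilde H)\triangleq\big\langle f'[A\otimes I,I\otimes A]\,H,\tilde H\big\rangle,\qquad \cH_f(A;H)\triangleq\cH_f(A;H,H).
\end{align}
By the spectral theorem,
\begin{align}
\label{eq:Hbound}
 |\cH_f(A;H,\tilde H)|\le\|H\|_F\|\tilde H\|_F\max_{[-1,1]}|f''| .
\end{align}
For finite symmetric matrices, $\cH_f(A;H)$ is the second derivative of $\tr f(A+\epsilon H)$ at $\epsilon=0$, by the Daleckii--Krein formula \cite[Ch.~V]{Bhatia}.

\begin{lem}[Corner perturbation]
\label{lem:corner}
Let $f\in C_c^\infty(\reals)$ be real and have property $(\mathrm P_\delta)$ for some $\delta>0$. For every finitely supported real sequence $(y_k)_{k\ge0}$, the Hankel matrices $H=[y_{i+j}]_{i,j\ge0}$ and $H'=[y_{i+j+1}]_{i,j\ge0}$ satisfy
\begin{align}
\label{eq:corner}
 \cH_f(T;H)\ge\cH_f(T;H').
\end{align}
\end{lem}

The proof is given in App.~\ref{app:corner}. To use \eqref{eq:corner}, we evaluate $\cH_f$ on geometric sequences. For $|\theta|<\pi/4$, let $v_\theta\triangleq(\tan^k\theta)_{k\ge0}$ and $H_\theta\triangleq v_\theta v_\theta^T$. Also put
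\begin{align}
 g(u)\triangleq f'\Big(\tanh\frac{\pi u}2\Big),\qquad G(\phi)\triangleq\int_\reals g'(u)e^{2\phi u}\,du .
\end{align}
For smooth $f$ we have $g'(u)=O(e^{-\pi|u|})$, so $G$ is finite and continuous for $|\phi|<\pi/2$.

\begin{lem}[Hessian at the two-level spectrum]
\label{lem:kernel}
For smooth $f$, $|\theta|,|\theta'|<\pi/4$ and $\phi=\theta+\theta'$,
\begin{align}
 \cH_f(T;H_\theta,H_{\theta'})=\cos^2\theta\,\cos^2\theta'\;G(\phi)\,\frac{\tan\phi}{2\phi},
\end{align}
where the last factor is $1/2$ at $\phi=0$.
\end{lem}

The proof is given in App.~\ref{app:kernel}.

\begin{lem}[Necessity for smooth functions]
\label{lem:smooth}
Under the assumptions of Lem.~\ref{lem:corner}, $f$ has the form \eqref{eq:rob} on $(-1,1)$.
\end{lem}

\begin{IEEEproof}
By truncation and \eqref{eq:Hbound}, inequality \eqref{eq:corner} extends to finite real combinations $y=\sum_i\gamma_iv_{\theta_i}$. For these, $H=\sum_i\gamma_iH_{\theta_i}$ and $H'=\sum_i\gamma_i\tan\theta_i\,H_{\theta_i}$. Hence the kernel $(1-\tan\theta\tan\theta')\,\cH_f(T;H_\theta,H_{\theta'})$ is PSD. Since $1-\tan\theta\tan\theta'=\cos\phi/(\cos\theta\cos\theta')$, Lem.~\ref{lem:kernel} shows that it equals
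\begin{align}
 \cos\theta\cos\theta'\;\Psi(\theta+\theta'),\qquad\Psi(\phi)\triangleq G(\phi)\frac{\sin\phi}{2\phi}.
\end{align}
So $\Psi(\theta+\theta')$ is a PSD kernel on $(-\pi/4,\pi/4)$.

The Bernstein--Widder theorem \cite[Ch.~VI]{Widder} states that a continuous function $\Psi$ on an open interval, for which $\Psi((\phi+\phi')/2)$ is a PSD kernel, is the two-sided Laplace transform of a positive measure. Thus $\Psi(\phi)=\int e^{2\phi v}d\nu(v)$ for $|\phi|<\pi/2$, where $\nu$ is positive and has finite mass $\Psi(0)$. We also have the standard integral
\begin{align}
 \int_\reals\pi\sech^2(\pi u)\,e^{2\phi u}\,du=\frac{2\phi}{\sin\phi}.
\end{align}
By uniqueness of Laplace transforms, $g'(u)=\int\pi\sech^2(\pi(u-v))\,d\nu(v)$, and so
\begin{align}
 g(u)-g(0)=\int\big[\tanh\pi(u-v)+\tanh\pi v\big]\,d\nu(v).
\end{align}
Put $x=\tanh(\pi u/2)$ and $\tau=\tanh\pi v$. Then $\tanh\pi u=2x/(1+x^2)$, and the integrand equals
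\begin{align}
 2(1-\tau^2)\,\frac{x}{1-2\tau x+x^2}.
\end{align}
Therefore $f'(x)=f'(0)+\int k_\tau'(x)\,d\mu(\tau)$ for a finite positive measure $\mu$, which gives \eqref{eq:rob}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)$\Rightarrow$(a) in Th.~\ref{thm:main}]
Fix $[\alpha,\beta]\subset J$ with $\alpha<\beta$, and map it onto $[-1,1]$ by an increasing affine map. In the new variable, $f$ is continuous on $[-1-3\delta,1+3\delta]$ for some $\delta>0$. By the Fej\'er--Riesz theorem, every positive even trigonometric polynomial is the spectral density of a scalar MA process. So (c) gives the monotonicity in $(\mathrm P_{3\delta})$ when $s$ is a trigonometric polynomial. Passing to Fej\'er means, with $n$ fixed, gives it for all $s$.

Convolve $f$ with smooth probability densities supported in $(-\delta,\delta)$ that concentrate at $0$, and multiply by a smooth cutoff that equals $1$ on $[-1-\delta,1+\delta]$. This yields $f_j\in C_c^\infty(\reals)$ that converge to $f$ uniformly on $[-1,1]$. Each $f_j$ has property $(\mathrm P_\delta)$, because $T_n(s)-tI=T_n(s-t)$. By Lem.~\ref{lem:smooth}, it has a representation \eqref{eq:rob} with some measure $\mu_j$.

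Since $k_\tau(x)\ge x^2/8$ on $(-1,1)$,
\begin{align}
 \mu_j([-1,1])\le16\big(f_j(\tfrac12)+f_j(-\tfrac12)-2f_j(0)\big),
\end{align}
which is bounded in $j$. Along a subsequence, $\mu_j$ converges weakly. The affine coefficients then converge as well, as is seen by evaluating at $0$ and $\frac12$. Hence $f$ has the form \eqref{eq:rob} on $(-1,1)$.

By Lem.~\ref{lem:rob}, in the original variable $f\in\cT((\alpha,\beta))$. The discs $\D_{(\alpha,\beta)}$ increase to $\D_J$ as $\alpha\downarrow a$ and $\beta\uparrow b$, and the extensions agree by the identity theorem. Thus $f\in\cT(J)$.
\end{IEEEproof}

\section{Increments, Equality and Powers}
\label{s:incr}

We now derive the remaining statements of Sec.~\ref{s:main} from the equivalence of (a), (b) and (c).

\begin{IEEEproof}[Proof of Th.~\ref{thm:incr}]
From $\tr C_n^2=n\|c_0\|_F^2+2\sum_{\ell=1}^n(n-\ell)\|c_\ell\|_F^2$ we get
\begin{align}
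\label{eq:square}
 \Delta_n(x^2/2)=V_n .
\end{align}
Let $\sigma=\min_\Gamma\rho_f$. The harmonic function $\Im f'(z)-\sigma\Im z$ is non-negative on the boundary of the upper half-disc, and hence inside it. Thus $f-\sigma x^2/2\in\cT((\alpha,\beta))$. By (b) and \eqref{eq:square}, $\Delta_n(f)\ge\sigma V_n$ if the eigenvalues lie in $(\alpha,\beta)$. For the closed interval, apply this to the covariances $tC_{n+1}+(1-t)\frac{\alpha+\beta}2I$ and let $t\uparrow1$.

Conversely, suppose that $\Delta_n(f)\ge\sigma'V_n$ for all $n$ and all scalar MA processes with spectral density in $(\alpha,\beta)$. Then $f-\sigma'x^2/2$ satisfies (c), and hence (a), on that interval. So $\rho_f\ge\sigma'$ in the open disc and, by continuity, on $\Gamma$. This gives $\sigma'\le\sigma$. The upper bound and its optimality follow by replacing $f$ with $-f$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the equality condition in Th.~\ref{thm:main}]
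Let $f\in\cT(J)$ be non-affine. On any bounded open subinterval of $J$, normalized to $(-1,1)$, the measure in \eqref{eq:rob} is nonzero, and
\begin{align}
 \rho_f(z)=(1-|z|^2)\int\frac{d\mu(\tau)}{|1-2\tau z+z^2|^2}>0 .
\end{align}
Thus $\rho_f>0$ throughout $\D_J$. Apply Th.~\ref{thm:incr} on a nondegenerate compact subinterval of $J$ that contains the eigenvalues of $C_{n+1}$. Both constants in \eqref{eq:incr} are positive, so $\Delta_n(f)=0$ iff $V_n=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corol.~\ref{col:tin}]
On $\Gamma$ we have $|z|^2=(\alpha+\beta)\Re z-\alpha\beta$. For $f(x)=1/x$, it follows that
\begin{align}
 \rho_f(z)=\frac{2\Re z}{|z|^4}=\frac2{\alpha+\beta}\Big(\frac1{|z|^2}+\frac{\alpha\beta}{|z|^4}\Big).
\end{align}
This decreases from $2/\alpha^3$ to $2/\beta^3$ as $|z|$ runs from $\alpha$ to $\beta$. Now use Th.~\ref{thm:incr}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corol.~\ref{col:powers}]
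For $z=re^{\ii\vartheta}$ with $0<\vartheta<\pi/2$,
\begin{align}
 \Im f_p'(z)=r^{p-1}\,\frac{\sin(|p-1|\vartheta)}{|p-1|}.
\end{align}
In the upper half of $\D_J$, the angle $\vartheta$ ranges over $(0,\vartheta_J)$, where $\vartheta_J=\pi/2$ if $b=\infty$ and $\vartheta_J=\arcsin\frac{b-a}{b+a}$ otherwise. Hence $f_p\in\cT(J)$ iff $|p-1|\vartheta_J\le\pi$. For $J=(0,\infty)$ this means $|p-1|\le2$. For $|p-1|>2$ and $b<\infty$ it is \eqref{eq:cond}. Now use Th.~\ref{thm:main}.
\end{IEEEproof}

\section{Spectral Traces for Non-Stationary Processes}
\label{s:nonstat}

The non-stationary result in \cite[Sec.~VI]{KYZ} averages the Tin over all subsets of a given size. As its authors note, it does not reduce to \eqref{eq:KYZ} for stationary processes. Averaging over sliding windows gives a statement that does so in the limit of a long record.

\begin{defn}[Sliding-window trace]
Let $C$ be the covariance matrix of arbitrary $\reals^d$-valued samples $X_1,\ldots,X_N$, and let $C_S$ be that of the samples indexed by $S\subseteq[N]$. Define
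\begin{align}
 W_n^{(N)}(f)\triangleq\frac1{nN}\sum_{i\in\ints}\tr f\big(C_{(i,i+n]\cap[N]}\big).
\end{align}
\end{defn}

\begin{thm}[Sliding-window monotonicity]
\label{thm:nonstat}
If $f\in\cT(J)$ and the eigenvalues of $C$ lie in $J$, then $W_n^{(N)}(f)$ is non-decreasing in $n\ge1$.
\end{thm}

\begin{IEEEproof}
Each sample belongs to exactly $n$ windows, so $W_n^{(N)}(f)$ does not depend on $n$ when $f$ is affine. As in Sec.~\ref{s:suff}, it therefore suffices to treat $\varphi$ and a matrix $B$ with eigenvalues in $K$ and invertible principal submatrices. Let $L_{i,l}$ and $R_{i,m}$ be the coordinates of the samples in $(i-l,i]\cap[N]$ and $(i,i+m]\cap[N]$. Put
\begin{align}
 \Phi^-_{l,m}\triangleq\sum_{i\in\ints}\Phi(L_{i,l}|R_{i,m}),\qquad
 \Phi^+_{l,m}\triangleq\sum_{i\in\ints}\Phi(R_{i,m}|L_{i,l}),\qquad
 F_q\triangleq\sum_{i\in\ints}\tr\varphi(B_{R_{i,q}}).
\end{align}
Lem.~\ref{lem:split} gives $\Phi^-_{l,m}+\Phi^+_{l,m}=F_{l+m}$. By Lem.~\ref{lem:mono}, $\Phi^-_{l,m}$ is non-decreasing in $m$ and $\Phi^+_{l,m}$ is non-decreasing in $l$. The chain \eqref{eq:chain} applies without change.
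\end{IEEEproof}

For a WSS process whose covariance eigenvalues all lie in $J$, only $2(n-1)$ nonempty windows are truncated when $N\ge n$. Hence $W_n^{(N)}(f)\to M_n(f)$ as $N\to\infty$.

\section{Discussion}
\label{s:disc}

The monotonicity of the normalized log--determinant and of the normalized Tin are two instances of one theorem, whose range of validity is a disc condition on $f'$. Since the block size in Th.~\ref{thm:main} is arbitrary, the result also applies to stationary random fields on $\ints^k$. For $f\in\cT(J)$ and covariance eigenvalues in $J$, the per-site value of $\tr f$ on a box is non-decreasing in each side length.

The necessity proof uses arbitrarily large $n$, and does not locate the first order at which a given $f\notin\cT(J)$ fails. For a single fixed $n$ the admissible class can be larger; for $n=1$, convexity is enough. We leave open the description of these classes for fixed $n\ge2$.

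\appendices

\section{Proof of Lem.~\ref{lem:corner}}
\label{app:corner}

Let $y$ be supported in $\{0,\ldots,m\}$, let $n>2m+1$, and let $\epsilon>0$ satisfy $2\epsilon\sum_k|y_k|\le\delta$. Consider
\begin{align}
 s_\pm(\omega)\triangleq s_0(\omega)\pm2\epsilon\sum_{k=0}^my_k\cos((n-k)\omega).
\end{align}
With $A_n\triangleq T_n(s_0)$, we have $T_{n+1}(s_\pm)=A_{n+1}\pm\epsilon U_n$ and $T_n(s_\pm)=A_n\pm\epsilon U_n'$. Here
\begin{align}
 U_n=\Pi_0H\Pi_1^T+\Pi_1H\Pi_0^T,
\end{align}
where $H$ is restricted to $\{0,\ldots,m\}$, and $\Pi_0e_j=e_j$, $\Pi_1e_j=e_{n-j}$ for the standard basis vectors. The matrix $U_n'$ has the same form, with $n-1$ and $H'$ in place of $n$ and $H$. In particular, the trace norms of $U_n$ and $U_n'$ are bounded uniformly in $n$.

\underline{\textit{Limit of the Hessians:}} We claim that
\begin{align}
\label{eq:lim}
 \cH_f(A_{n+1};U_n)\to2\cH_f(T;H),\qquad\cH_f(A_n;U_n')\to2\cH_f(T;H').
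\end{align}
By \eqref{eq:Hbound} and uniform polynomial approximation of $f''$, it suffices to take $f(x)=x^k$. In that case
\begin{align}
 \cH_f(A;U)=k\sum_{p+q=k-2}\tr(A^pUA^qU).
\end{align}
Padded with zeros, $A_{n+1}^p$ converges strongly to $T^p$, and $A_{n+1}$ commutes with the reversal of coordinates. So $\Pi_0^TA_{n+1}^p\Pi_0=\Pi_1^TA_{n+1}^p\Pi_1$ converges to the upper-left block of $T^p$. Moreover, $\Pi_1^TA_{n+1}^p\Pi_0\to0$, because each vector $A_{n+1}^pe_j$ converges in $\ell^2$. Therefore $\tr(A_{n+1}^pU_nA_{n+1}^qU_n)\to2\tr(T^pHT^qH)$. This proves the first limit, and the second is proved in the same way.

\underline{\textit{Uniform expansion:}} Write $f(x)=\int\hat f(t)e^{\ii tx}dt$. For symmetric $A,U$ of any size, Duhamel's formula bounds the third $\epsilon$-derivative of $\tr e^{\ii t(A+\epsilon U)}$ by $|t|^3\|U\|_1^3$. Since $\int|t|^3|\hat f(t)|\,dt<\infty$, for $\|A\|\le1$ we obtain
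\begin{align}
 \tfrac12\big[\tr f(A+\epsilon U)+\tr f(A-\epsilon U)\big]=\tr f(A)+\tfrac{\epsilon^2}2\cH_f(A;U)+O(\epsilon^3\|U\|_1^3),
\end{align}
with a constant that depends only on $f$.

\underline{\textit{Conclusion:}} Property $(\mathrm P_\delta)$ gives $\tr f(T_{n+1}(s_\pm))\ge\frac{n+1}n\tr f(T_n(s_\pm))$. Average over the two signs, and set $u_n\triangleq\frac1n\tr f(A_n)$. Then
\begin{align}
 (n+1)(u_{n+1}-u_n)+\frac{\epsilon^2}2\Big[\cH_f(A_{n+1};U_n)-\frac{n+1}n\cH_f(A_n;U_n')\Big]\ge-\Lambda\epsilon^3,
\end{align}
where $\Lambda$ does not depend on $n$ or $\epsilon$. The sequence $u_n$ is bounded and the harmonic series diverges, so $\liminf_n(n+1)(u_{n+1}-u_n)\le0$. By \eqref{eq:lim}, it follows that $\cH_f(T;H)-\cH_f(T;H')\ge-\Lambda\epsilon$. Letting $\epsilon\downarrow0$ completes the proof.

\section{Proof of Lem.~\ref{lem:kernel}}
\label{app:kernel}

We first diagonalize $T$. This is a special case of Rosenblum's theory \cite{Rosenblum}, and amounts to the generating function of the Meixner--Pollaczek polynomials; we verify what we need directly. For $|\phi|<\pi/2$,
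\begin{align}
\label{eq:ints}
 \int_\reals\frac{e^{2\phi t}}{\cosh\pi t}\,dt=\frac1{\cos\phi},\qquad
 \int_\reals\frac{e^{2\phi t}\tanh\pi t}{\cosh\pi t}\,dt=\frac{2\phi}{\pi\cos\phi},\qquad
 \int_\reals\frac{\sinh2\phi w}{\sinh\pi w}\,dw=\tan\phi .
\end{align}
The first and third integrals are standard, and the second follows from the first by integration by parts.

The Fourier coefficients of $s_0$ are $\hat s_0(0)=0$ and $\hat s_0(\ell)=2\sin(\pi\ell/2)/(\pi\ell)$. Hence $\sum_{\ell\ge1}\hat s_0(\ell)\tan^\ell\theta=2\theta/\pi$. Summing along diagonals gives, with $\phi=\theta+\theta'$,
\begin{align}
\label{eq:gram}
 \langle v_\theta,v_{\theta'}\rangle=\frac{\cos\theta\cos\theta'}{\cos\phi},\qquad
 \langle Tv_\theta,v_{\theta'}\rangle=\frac{2\phi}\pi\cdot\frac{\cos\theta\cos\theta'}{\cos\phi}.
\end{align}
The vectors $v_\theta$ span a dense subspace of $\ell^2$. The functions $e^{2\theta t}$, $|\theta|<\pi/4$, span a dense subspace of $L^2(\sech(\pi t)\,dt)$, by uniqueness of Laplace transforms. Comparing \eqref{eq:ints} with \eqref{eq:gram}, we see that $v_\theta\mapsto\cos\theta\,e^{2\theta t}$ extends to a unitary map, which carries $T$ to multiplication by $\tanh\pi t$.

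Consequently, $\cH_f(T;H_\theta,H_{\theta'})$ equals $\cos^2\theta\cos^2\theta'$ times
\begin{align}
 \iint\frac{f'[\tanh\pi t,\tanh\pi t']}{\cosh\pi t\,\cosh\pi t'}\,e^{2\phi(t+t')}\,dt\,dt'
 &=\iint\frac{g(2t)-g(2t')}{\sinh\pi(t-t')}\,e^{2\phi(t+t')}\,dt\,dt'\\
 &=\frac12\iint\frac{g(u+w)-g(u-w)}{\sinh\pi w}\,e^{2\phi u}\,du\,dw\\
 &=\frac{G(\phi)}{2\phi}\int_\reals\frac{\sinh2\phi w}{\sinh\pi w}\,dw\\
 &=G(\phi)\frac{\tan\phi}{2\phi}.
\end{align}
The second line substitutes $u=t+t'$ and $w=t-t'$. The third uses $g(u+w)-g(u-w)=\int_{-w}^wg'(u+r)\,dr$ and Fubini's theorem, which is justified by the same calculation with $|g'|$ in place of $g'$. The case $\phi=0$ follows by continuity.

\end{document}
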